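# Affine Target Learning: The Stochastic Polyak Rate at the Price of One Pass over the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The idealized stochastic Polyak method SPS$_+$ minimizes an average of $n$ convex $G$-Lipschitz losses at the rate $GD/\sqrt T$. It needs no estimate of the distance $D$ to a solution, but it must be given every optimal loss $f_i(w^*)$. Garrigos, Gower and Schaipp asked whether these values can be learned during the run. We show that, for this guarantee, they are worth one pass over the data. Our method RAFT uses no optimal values and has expected error $(1+o(1))GD/\sqrt T$ after $n+T$ oracle calls. Conversely, any method that stops a constant fraction short of one pass loses a factor of order $\sqrt{\log\rho}$, where $\rho$ is the uncertainty in $D$.

The main idea is that variance reduction works for non-smooth convex losses in one direction, the radial one, and that this direction alone causes the logarithms of parameter-free methods. On a data stream, the same idea matches the high-probability rate of tuned SGD up to an absolute constant, using at most two gradients per sample. Carmon and Hinder proved this impossible with one gradient per sample.

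Our constants are large, the gains appear after a burn-in polynomial in $\log\rho$, and we report no experiments.

## 1 Introduction

We study empirical risk minimization,

$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^d} f(w),\qquad f(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

and write $f_*:=f(w^*)$. We also treat expectations $f=\mathbb E_{x\sim\mathcal D}[f_x]$, which we call the *streaming* setting. Problem (1) is the case where $\mathcal D$ is uniform on $\{1,\dots,n\}$. An *oracle call* returns $f_x(w)$ and a subgradient $\nabla f_x(w)$ selected by a fixed measurable rule. We put $\nabla f:=\mathbb E[\nabla f_x]$.

**Assumption 1.1.** Every $f_x$ is convex and $G$-Lipschitz. The initial point satisfies $\|w^0-w^*\|\le D$ for an unknown $D\in[r,\rho r]$. The numbers $r>0$ and $\rho\ge1$ are given, and $\Lambda:=1+\log\rho$.

At each step, SPS$_+$ samples an index $i$ and sets

$$w^{t+1}=w^t-\frac{(f_i(w^t)-f_i(w^*))_+}{\|\nabla f_i(w^t)\|^2}\nabla f_i(w^t).\tag{2}$$

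The average $\bar w$ of its first $T$ iterates satisfies [GGS23, GGL+25]

$$\mathbb E[f(\bar w)-f_*]\le\frac{GD}{\sqrt T}.\tag{3}$$

This is the bound of SGD with a step size tuned to $D$. The central question of [GGS23] is whether the values $f_i(w^*)$ in (2) can be learned. The method FUVAL was proposed for this purpose, but its analysis gave no gain over SGD. There is also a known obstruction: on a stream, no method attains (3), even up to a constant, without side information [CH24].

Our objective is to determine the cost of recovering (3) without the $f_i(w^*)$'s. We prove three things.

- One extra pass recovers (3), including its leading constant (Theorem 3.5). Less than one pass does not (Theorem 2.1).
- If $G$ is also unknown, a constant number of passes recovers (3) up to an absolute constant (Theorem 3.7).
- On a stream, a second gradient per sample removes the dependence on $\rho$ from the high-probability rate (Theorem 3.8).

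### 1.1 Scalar Targets and Affine Targets

The function splitting of [GGS23] minimizes $\frac1n\sum_i s_i$ under the constraints $f_i(w)\le s_i$, and FUVAL steers the scalar targets $s_i$ towards $f_i(w^*)$. We use targets that are affine functions. For a sample $x$ and an *anchor* $y\in\mathbb R^d$, let

$$s_{x,y}(w):=f_x(y)+\langle\nabla f_x(y),w-y\rangle\le f_x(w).$$

Let $\pi$ be a distribution on pairs $(x,y)$ whose first marginal is $\mathcal D$. Then

$$f(w)=\mathbb E_\pi\big[f_x(w)-s_{x,y}(w)\big]+s(w),\qquad s:=\mathbb E_\pi[s_{x,y}].\tag{4}$$

The losses inside the expectation are nonnegative. We learn a $\pi$ for which they nearly vanish at $w^*$ and $s$ is nearly constant. So we never estimate the numbers $f_i(w^*)$. We tilt the losses until their optimal values are close to zero.

### 1.2 Background

The stochastic Polyak step size of [LVLL21] uses $\inf f_i$ in place of $f_i(w^*)$ and, without interpolation, reaches only a neighborhood of the solution. The idealized method (2) is analysed in [GGS23, GGL+25].

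With exact gradients, [HK19] learn $f_*$ at a logarithmic cost, and D-Adaptation [DM23] attains the order $GD/\sqrt T$ asymptotically. Logarithmic overheads of restart schemes are treated in [WG26].

Noise changes the picture. Parameter-free online learning [SM12, OP16, CO18] loses a factor $\sqrt{\log\rho}$ in expectation. The bisection method of [CH22] loses a power of $\log\log\rho$ with high probability. Carmon and Hinder [CH24] proved that, on a stream, the first loss is unavoidable. They also proved that methods seeing one gradient per sample lose a factor $\sqrt{\log\log\rho}$ in the median error. When $G$ is unknown too, the loss becomes polynomial [CH24, AK24, KJ24].

The closest work is [LKB+25], which removes the $\log\log\rho$ factor from the *sample* complexity. It does so by solving a norm-regularized empirical problem, and does not attain the optimal number of gradient evaluations. Theorem 3.8 attains the optimal numbers of samples and of gradients together, in the two-query oracle model of [ACD+23]. To our knowledge, no earlier stochastic gradient method attains the order of (3) without knowing $D$ or optimal values.

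Our building blocks are known. They are the direction–magnitude reduction of [CO18], the exponentiated gradient update [KW97], the SVRG estimator [JZ13], averaged linearizations as certificates [NOR10], and norm regularization [LKB+25]. SVRG was combined with online learning for smooth losses in [CB18]. What is new is radial variance reduction for non-smooth losses (Lemma 3.3) and its consequences.

## 2 Lower bounds without the $f_i(w^*)$'s

We begin by showing that (3) is out of reach before one pass is complete. The instances adapt those of [CH24] to finite sums. Methods may be randomized and may choose indices adaptively. We denote their output by $\hat w$.

**Theorem 2.1 (Less than one pass).** For every method as below, there is an instance of (1) with $d=1$ that satisfies Assumption 1.1 and the stated bound.

1. If the method makes at most $n-m$ calls and $64\le\log\rho\le m/4$, then, even if it knows $G$,
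$$\mathbb E[f(\hat w)-f_*]\ge\frac{GD\sqrt{m\log\rho}}{96\,n}.$$
2. If the method makes at most $n/2$ calls, is not given $G$, and $\rho\ge4n+2$, then $\mathbb E[f(\hat w)-f_*]\ge GD/4$.

*Proof.* By scaling, take $w^0=0$ and $r=1$.

1\. Take $G=1$. Choose an integer $\ell$ with the parity of $n$ between $\frac18\sqrt{m\log\rho}$ and $\frac14\sqrt{m\log\rho}$. Then $\sqrt m\le\ell\le m/8$.

Under $P_\pm$, a uniformly random set of $k_\pm=(n\pm\ell)/2$ losses equal $|w-\rho|$, and the others equal $|w-1|$. The minimizer is $\rho$ under $P_+$ and $1$ under $P_-$. In both cases $f(w)-f_*\ge\frac\ell n|w-w^*|$, and we take $D=w^*$.

We may assume that the method learns exactly $n-m$ distinct losses. Fix its random seed and a transcript that is possible under $P_+$. Let $j$ be the number of unseen losses that equal $|w-\rho|$ under $P_+$. Since $\binom n{k_+}=\binom n{k_-}$, the likelihood ratio $P_-/P_+$ of the transcript is $\binom m{j-\ell}/\binom mj$.

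Under $P_+$, the number $j$ is hypergeometric with mean at least $m/2$ and variance at most $m/4$. By Chebyshev's inequality, $j\ge m/2-\ell$ with probability at least $3/4$. For such $j$,

$$\frac{\binom m{j-\ell}}{\binom mj}\ge\Big(\frac{j-\ell}{m-j+\ell}\Big)^{\ell}\ge\Big(\frac{1-4\ell/m}{1+4\ell/m}\Big)^{\ell}\ge e^{-12\ell^2/m}\ge\frac1\rho.$$

Let $E$ be the event $\hat w>(1+\rho)/2$. If $P_+(E)\le\frac12$, the expected error under $P_+$ is at least $\frac{\ell(\rho-1)}{4n}$. Otherwise $P_-(E)\ge\frac1{4\rho}$, and the expected error under $P_-$ is at least $\frac{\ell(\rho-1)}{8n\rho}$. Either bound is at least $\ell D/(12n)$, and some instance attains the average.

2\. Run the method with all losses equal to $|w-\rho|$. If $\hat w\le\rho/2$ with probability at least $1/2$, this instance proves the claim. Otherwise, by averaging, there is an index $j$ such that, with probability at least $1/4$, we have $\hat w>\rho/2$ and $f_j$ is never called.

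Replace $f_j$ by $2n|w-1|$. Now $w^*=D=1$, $G=2n$ and $f(w)-f_*\ge|w-1|$. The expected error is at least $\frac14(\rho/2-1)\ge GD/4$. ∎

## 3 RAFT: A radial method with affine targets

RAFT calls the following subroutine twice. Here $\Pi$ is the projection onto the unit ball, and every draw uses fresh randomness.

> **Algorithm 1:** Radial$(z,R_1,N,q,\eta,\mathrm{probe})$
>
> Set $u^1=0$. For blocks $b=1,\dots,N$:
>
> 1. For $t=(b-1)q+1,\dots,bq$, draw $x\sim\mathcal D$ and set
> $$w^t=z+R_bu^t,\qquad g_t=\nabla f_x(w^t),\qquad u^{t+1}=\Pi(u^t-\gamma_tg_t).$$
> 2. Draw a step $\tau$ uniformly from the block and set
> $$a_b=\mathrm{probe}(w^\tau,u^\tau),\qquad R_{b+1}=R_be^{-\eta a_b}.$$
>
> **Output:** the average of $w^1,\dots,w^{Nq}$.

The step sizes are either *constant*, $\gamma_t=(Nq)^{-1/2}$, or *adaptive*, $\gamma_t=(\frac12\sum_{k\le t}\|g_k\|^2)^{-1/2}$. No adaptive step is taken while this sum is zero.

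> **Algorithm 2:** RAFT
>
> **Inputs:** a bound $H\ge G$ and integers $N\ge K\ge2^{16}\Lambda$ and $q\ge1$. Divide all losses by $H$ and set
> $$T=Nq,\qquad\theta=(\Lambda/K)^{1/4},\qquad\varepsilon=\sqrt{\theta\Lambda/N},\qquad\eta=\varepsilon/\theta.$$
>
> 1. **Warm-up.** Run Radial$(w^0,r,K,1,\theta^2,\cdot)$ with the probe $\langle\nabla f_x(w),u\rangle+\theta$, where $x\sim\mathcal D$. Call the iterates $y^1,\dots,y^K$ and their average $z$.
> 2. **Targets.**
>    - *Finite sum.* List every index $\lceil K/n\rceil$ times, and pair each entry with an independent, uniformly chosen $y^t$. Let $\pi$ be uniform on this list. Compute $\hat h=\mathbb E_\pi[\nabla f_x(y)]$ exactly and set $\zeta=0$.
>    - *Stream.* Let $\pi$ be the law of $(x,y^t)$, with $x\sim\mathcal D$ and an independent uniform $t$. Let $\hat h$ be the average of $\nabla f_x(y)$ over $T$ draws from $\pi$, and set $\zeta=4/\sqrt T$.
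> 3. **Main run.** Output $\bar w=$ Radial$(z,\,r+\|z-w^0\|,\,N,q,\eta,\cdot)$ with the probe
> $$\big\langle\nabla f_x(w)-\nabla f_x(y)+\hat h,\;u\big\rangle+16\eta\|\hat h\|+2\zeta,\qquad(x,y)\sim\pi.$$

In Sections 3.1 and 3.2 and in the appendices, we normalize $H=1$ and $w^0=0$ unless stated otherwise. The inputs ensure that

$$\theta\le\tfrac1{16},\qquad K^{-1/2}\le\theta^2,\qquad\eta\le\theta^{3/2}\le\tfrac1{64},\qquad\zeta\le\tfrac1{64},\qquad\frac{\Lambda}{\eta N}=\varepsilon.$$

In particular, both probes are bounded by $4$ in absolute value.

### 3.1 Online learning viewpoint

Algorithm 1 learns a direction $u^t$ and a radius $R_b$ separately. Define

$$\mathrm{Reg}:=\max_{\|u\|\le1}\sum_t\langle g_t,u^t-u\rangle,\qquad\alpha_b:=\frac1q\sum_{t\in\text{block }b}\langle\nabla f(w^t),u^t\rangle,\qquad\bar R:=\frac1N\sum_bR_b.$$

**Lemma 3.1 (Direction and radius).** Run Algorithm 1 with $\eta\le1/4$ and $|a_b|\le4$. For every fixed $v\in\mathbb R^d$,

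$$\mathbb E\Big[\frac1{Nq}\sum_t\langle\nabla f(w^t),w^t-v\rangle\Big]\le\frac{\|v-z\|\,\mathbb E[\mathrm{Reg}]}{Nq}+\frac1N\mathbb E\Big[\sum_b\alpha_b\big(R_b-\|v-z\|\big)\Big].\tag{5}$$

Moreover, for every $R\ge0$,

$$\sum_ba_b(R_b-R)\le\frac{R\log_+(R/R_1)+R_1}{\eta}+\eta\sum_bR_ba_b^2.\tag{6}$$

With constant steps, $\mathrm{Reg}\le\sqrt{Nq}$ by Lemma A.1. So the first term of (5) has exactly the form (3), and the logarithm enters only through (6). If $a_b^2$ is of order one, balancing the two terms of (6) gives the familiar $\sqrt{\Lambda/N}$. To do better, we need a probe with small variance.

### 3.2 Function splitting viewpoint

The warm-up pays the usual logarithm, but it makes the splitting (4) accurate. Define

$$h:=\nabla s=\mathbb E_\pi[\nabla f_x(y)],\qquad\Gamma:=f(z)-s(z)\ge0,\qquad D':=\|z-w^*\|.$$

**Lemma 3.2 (Learned targets).** There is a random variable $\Delta\ge0$ with $\mathbb E[\Delta]\le8\theta D$ and $\|z\|\le D+\Delta$. Moreover,

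$$\mathbb E\|z\|\le2D,\qquad\mathbb E[D']\le(1+6\sqrt\theta)D,\qquad\mathbb E\big[\Gamma+\|h\|D'\big]\le29\,\theta D.$$

Since $\mathbb E_\pi|f_x(w^*)-s_{x,y}(w^*)|=f_*-s(w^*)\le\Gamma+\|h\|D'$, the targets reproduce the optimal losses on average.

The probe of the main run contains an SVRG estimator. Without smoothness, this vector can be as noisy as a plain stochastic gradient. Its component along $w-z$, however, is almost nonnegative. A bounded nonnegative variable with small mean also has a small second moment.

**Lemma 3.3 (Radial variance reduction).** Let $(x,y)$ be the pair drawn for probe $b$ of the main run, and let $\Gamma_b:=f_x(z)-s_{x,y}(z)\ge0$. Then $\Gamma_b$ has conditional mean $\Gamma$, and

$$R_ba_b^2\le4R_ba_b+8\Gamma_b+8R_b\|\hat h\|.\tag{7}$$

*Proof.* The mean of $\Gamma_b$ is given by (4). The function $\phi=f_x-s_{x,y}$ is convex and nonnegative, and $w^\tau-z=R_bu^\tau$. Therefore

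$$R_b\langle\nabla f_x(w^\tau)-\nabla f_x(y),u^\tau\rangle\ge\phi(w^\tau)-\phi(z)\ge-\Gamma_b.$$

Hence $R_ba_b\ge-\Gamma_b-R_b\|\hat h\|$, which gives $R_b|a_b|\le R_ba_b+2\Gamma_b+2R_b\|\hat h\|$. Now use $a_b^2\le4|a_b|$. ∎

When (7) is inserted in (6), the term $R_ba_b$ can be moved to the left-hand side. What remains is the error of the targets, multiplied by the small number $\eta$.

**Proposition 3.4 (Main run).** Let $\mathbb E'$ denote expectation given Steps 1 and 2 of RAFT. If $\|\hat h-h\|\le\zeta$, then

$$\mathbb E'\Big[\frac1T\sum_t\big(f(w^t)-f_*\big)+\zeta\|\bar w-z\|\Big]\le D'\Big(\frac{\mathbb E'[\mathrm{Reg}]}T+4\zeta\Big)+Q,$$

where $Q:=2\varepsilon(D+\|z\|)+16\eta(\Gamma+\|h\|D')$ satisfies $\mathbb E[Q]\le470\,\varepsilon D$.

### 3.3 Convergence

**Theorem 3.5 (One pass suffices).** Let Assumption 1.1 hold for problem (1). With $H=G$ and constant steps, RAFT makes at most $n+T+5N$ oracle calls and satisfies

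$$\mathbb E[f(\bar w)-f_*]\le\frac{GD}{\sqrt T}+500\,GD\Big(\frac\Lambda K\Big)^{1/8}\Big(\frac\Lambda N\Big)^{1/2}.\tag{8}$$

In particular, let $S\to\infty$ with $\Lambda=o(S^{1/5})$. For inputs depending only on $S$ and $\Lambda$, RAFT makes at most $n+S$ calls and has expected error at most $(1+o(1))\,GD/\sqrt S$, uniformly in $n$ and $d$.

With $K=N=T$, the logarithmic term of (8) is of order $(\Lambda/T)^{5/8}$, against $(\Lambda/T)^{1/2}$ for parameter-free online learning. No real knowledge of the range is needed: the choice $r=e^{-S^{1/6}}$, $\rho=r^{-2}$ eventually covers every fixed $D>0$.

RAFT stores its $K$ anchors. With $q=1$ and $K=\lceil2^{16}\Lambda^5\rceil$, which depends on neither $n$ nor $T$, the bound (8) is already $O(GD/\sqrt T)$.

Theorems 2.1 and 3.5 together give a sharp threshold.

**Corollary 3.6.** Fix $\beta\in(0,1)$, suppose $G$ is known, and let $n,\rho\to\infty$ with $\log\rho=o(n^{1/5})$. Measure the expected error in units of $GD/\sqrt n$. Its best possible worst-case value is

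- at least $\sqrt{\beta\log\rho}/96$, which diverges, with $(1-\beta)n$ calls;
- at most $(1+o(1))/\sqrt\beta$ with $(1+\beta)n$ calls.

SPS$_+$ also needs no knowledge of $G$, and it benefits from small noise. Under the condition

$$\mathbb E\|\nabla f_x(w)\|^2\le A\,(f(w)-f_*)+B\qquad\text{for all }w,\tag{9}$$

its error is at most $AD^2/T+D\sqrt{B/T}$ [GGL+25]. With adaptive steps, $H$ affects only the lower-order term of RAFT, so a constant number of guesses for $H$ is enough.

**Theorem 3.7 (No problem constants).** Let Assumption 1.1 and (9) hold for problem (1), and let $T\ge2^{16}\Lambda$. Put $G_0=\|\nabla f(w^0)\|$, and return $w^0$ if $G_0=0$. Otherwise run RAFT with adaptive steps, $K=N=T$ and $H=G_0T^{j/16}$, for $j=1,\dots,16$. Let $\hat w$ have the smallest value of $f$ among $w^0$ and the outputs. This takes $O(n+T)$ calls, and

$$\mathbb E[f(\hat w)-f_*]\le12D\sqrt{\frac BT}+\frac{32AD^2}T+\frac{1000\,GD\,\Lambda^{5/8}}{T^{9/16}}.$$

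Taking $A=0$ and $B=G^2$ gives $O(GD/\sqrt T)$ once $T\ge\Lambda^{10}$. By Theorem 2.1, half a pass can leave an error of order $GD$ in this setting.

On a stream, the lower bound of [CH24] for the expected error applies to RAFT. Their lower bound for the median does not, because each probe of the main run evaluates one sample at two points.

**Theorem 3.8 (Streams).** Let Assumption 1.1 hold with $G$ known. There is an absolute constant $C$ with the following property. For every $\delta\in(0,1)$ and $T\ge C\Lambda^5\log(2/\delta)$, there is a method that makes at most $7T$ calls, at most two per sample, and satisfies

$$f(\hat w)-f_*\le C\,GD\sqrt{\frac{\log(2/\delta)}T}\qquad\text{with probability at least }1-\delta.$$

This is the bound of SGD tuned with knowledge of $D$.

Some properties of SPS$_+$ are not recovered here. It needs only local bounds on the gradients, stores one vector, and does not depend on a horizon. Its $1/T$ rate under smoothness and interpolation is also faster than the last term of Theorem 3.7.

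## A Auxiliary Lemmas

The first lemma is the standard regret bound for online gradient descent.

**Lemma A.1 (Direction regret).** Constant steps give $\mathrm{Reg}\le\sqrt{Nq}$. Adaptive steps give $\mathrm{Reg}\le(8\sum_t\|g_t\|^2)^{1/2}\le3\sqrt{Nq}$.

*Proof.* For $\|u\|\le1$, nonexpansiveness of $\Pi$ gives

$$\langle g_t,u^t-u\rangle\le\frac{\|u^t-u\|^2-\|u^{t+1}-u\|^2}{2\gamma_t}+\frac{\gamma_t}2\|g_t\|^2.$$

For constant steps, sum over $t$ and use $u^1=0$ and $\|g_t\|\le1$. For adaptive steps, put $V_t=\sum_{k\le t}\|g_k\|^2$. The steps do not increase and the ball has diameter $2$, so the first terms sum to at most $2/\gamma_{Nq}=\sqrt{2V_{Nq}}$. The second terms obey the same bound, because $\sum_t\|g_t\|^2/\sqrt{V_t}\le2\sqrt{V_{Nq}}$. ∎

**Lemma A.2 (Norm regularization preserves distance).** Let $F=f+\theta\|\cdot\|$, and let $z$ satisfy $F(z)\le\min F+\theta\Delta$. Then

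$$\|z\|\le D+\Delta,\qquad\|z-w^*\|\le D+\sqrt{2D\Delta}+\Delta.$$

*Proof.* Let $p$ be the point of smallest norm on the segment $[z,w^*]$, so $\|p\|\le D$. By convexity, $f(p)\le f(z)$. Together with $F(z)\le F(p)+\theta\Delta$, this gives $\|z\|\le\|p\|+\Delta$.

Since $p$ is the projection of $0$ onto the segment, we have $\|w^*-p\|\le\|w^*\|\le D$ and $\|z-p\|^2\le\|z\|^2-\|p\|^2\le2D\Delta+\Delta^2$. The triangle inequality finishes the proof. ∎

## B Missing Proofs

The radii and iterates are bounded by deterministic quantities, so all expectations below exist.

### B.1 Proof of Lemma 3.1

Write $v=z+Ru$ with $R=\|v-z\|$ and $\|u\|\le1$. For $t$ in block $b$,

$$w^t-v=(R_b-R)u^t+R(u^t-u).$$

Take the inner product with $\nabla f(w^t)$ and sum over $t$. Since $g_t$ is conditionally unbiased, $\mathbb E\sum_t\langle\nabla f(w^t),u^t-u\rangle\le\mathbb E[\mathrm{Reg}]$. This proves (5).

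For (6), fix any $R\ge0$ and let $\psi_b=R\log(R/R_b)-R+R_b\ge0$, with $0\log0=0$. Using $e^{-c}\le1-c+c^2$ for $|c|\le1$,

$$\psi_{b+1}-\psi_b=\eta a_bR+R_b(e^{-\eta a_b}-1)\le-\eta a_b(R_b-R)+\eta^2R_ba_b^2.$$

Sum over $b$ and divide by $\eta$. ∎

### B.2 Proof of Lemma 3.2

In this proof, $\alpha_b$, $R_b$, $\bar R$, $g_t$, $u^t$ and Reg refer to the warm-up. Its probe has conditional mean $\alpha_b+\theta$ and satisfies $a_b^2\le2$. Also $1/(\theta^2K)=\theta^2/\Lambda$. Taking expectations in (6) gives, for every fixed $R\ge0$,

$$\frac1K\mathbb E\Big[\sum_b\alpha_b(R_b-R)\Big]+\theta(1-2\theta)\mathbb E[\bar R]\le\theta R+\frac{\theta^2}\Lambda\big(R\log_+(R/r)+r\big).\tag{10}$$

**Distance.** Define

$$X(v):=\frac1K\sum_t\langle\nabla f(y^t),y^t-v\rangle\ge f(z)-f(v).$$

For $R\le D$, the last bracket in (10) is at most $\Lambda D$. Combine (10) with (5), Lemma A.1 and $\|z\|\le\bar R$. For every fixed $v$ with $\|v\|\le D$, we obtain

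$$\mathbb E[X(v)]+\theta(1-2\theta)\mathbb E\|z\|\le\theta\|v\|+4\theta^2D.\tag{11}$$

The choice $v=w^*$ gives $\mathbb E\|z\|\le2D$.

The function $F=f+\theta\|\cdot\|$ is coercive, so it has a minimizer $v_\theta$. Comparing with $w^*$ shows that $\|v_\theta\|\le D$. Put $\Delta=(F(z)-F(v_\theta))/\theta$. The choice $v=v_\theta$ in (11) gives

$$\theta\,\mathbb E[\Delta]\le4\theta^2D+2\theta^2\,\mathbb E\|z\|\le8\theta^2D.$$

Lemma A.2 now gives $\|z\|\le D+\Delta$. With Jensen's inequality, it also gives

$$\mathbb E[D']\le(1+4\sqrt\theta+8\theta)D\le(1+6\sqrt\theta)D.$$

**Slope.** Apply (10) with $R=D/\theta$. Its last bracket is at most $R(\Lambda+\log(1/\theta))\le R\Lambda/\theta$, so its right-hand side is at most $2\theta R$. By convexity,

$$\alpha_bR_b=\langle\nabla f(y^b),y^b\rangle\ge f_*-f(0)\ge-D=-\theta R.$$

Dividing by $R$ gives $-\frac1K\mathbb E\sum_b\alpha_b\le3\theta$. The identity $\|\sum_tg_t\|=\mathrm{Reg}-\sum_t\langle g_t,u^t\rangle$ then yields

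$$\mathbb E\Big\|\frac1K\sum_tg_t\Big\|\le3\theta^2+3\theta.$$

Let $\bar g=\frac1K\sum_t\nabla f(y^t)$. By orthogonality of martingale differences, $\mathbb E\|\bar g-\frac1K\sum_tg_t\|\le K^{-1/2}\le\theta^2$.

On a stream, $h=\bar g$. For a finite sum, given the warm-up, $h$ is an average of at least $K$ independent vectors of norm at most one, and its mean is $\bar g$. So $\mathbb E\|h-\bar g\|\le\theta^2$ in both cases. Hence

$$\mathbb E\|h\|\le3\theta+5\theta^2\le4\theta.$$

**Gap.** We have $\|h\|\le1$, $\|z\|\le D+\Delta$ and $D'\le2D+\Delta$. Therefore

$$\mathbb E\big[\|h\|\|z\|\big]\le12\,\theta D,\qquad\mathbb E\big[\|h\|D'\big]\le16\,\theta D.$$

Given the warm-up, the mean of $s(0)$ is

$$\frac1K\sum_t\big(f(y^t)-\langle\nabla f(y^t),y^t\rangle\big)\ge f(z)-X(0).$$

Since $\Gamma=f(z)-s(0)-\langle h,z\rangle$, inequality (11) with $v=0$ gives $\mathbb E[\Gamma]\le4\theta^2D+12\theta D\le13\,\theta D$. Adding the bound on $\mathbb E[\|h\|D']$ completes the proof. ∎

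### B.3 Proof of Proposition 3.4

Apply (6) with $R=(1-4\eta)D'$. We have $D'\le D+\|z\|\le\rho R_1$ and $R_1\le D+\|z\|$, so the numerator in (6) is at most $\Lambda(D+\|z\|)$. Insert (7) and move $4\eta\sum_bR_ba_b$ to the left:

$$(1-4\eta)\sum_ba_b(R_b-D')\le\frac{\Lambda(D+\|z\|)}\eta+8\eta\sum_b\big(\Gamma_b+R_b\|\hat h\|\big).$$

The right-hand side is nonnegative and $1-4\eta\ge\frac12$. Therefore

$$\frac1N\mathbb E'\Big[\sum_ba_b(R_b-D')\Big]\le2\varepsilon(D+\|z\|)+16\eta\Gamma+16\eta\|\hat h\|\,\mathbb E'[\bar R].\tag{12}$$

Condition on everything that precedes the draw of $\tau$ in block $b$. Since $\|\hat h-h\|\le\zeta$, the mean of $a_b$ is $\alpha_b+16\eta\|\hat h\|+c_b$ for some $c_b\in[\zeta,3\zeta]$. Substituting this in (12), the terms $16\eta\|\hat h\|\,\mathbb E'[\bar R]$ cancel, and we get

$$\frac1N\mathbb E'\Big[\sum_b\alpha_b(R_b-D')\Big]+\zeta\,\mathbb E'[\bar R]\le2\varepsilon(D+\|z\|)+16\eta\big(\Gamma+\|\hat h\|D'\big)+3\zeta D'.$$

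The right-hand side is at most $Q+4\zeta D'$, because $\|\hat h\|\le\|h\|+\zeta$ and $16\eta\le1$. The claimed inequality follows from (5) with $v=w^*$, convexity, and $\|\bar w-z\|\le\bar R$.

Finally, Lemma 3.2 and $\eta\theta=\varepsilon$ give $\mathbb E[Q]\le6\varepsilon D+16\cdot29\,\varepsilon D=470\,\varepsilon D$. ∎

### B.4 Proof of Theorem 3.5 and Corollary 3.6

The three steps of RAFT make at most $2K$, $n+K$ and $T+2N$ calls, and $K\le N$. Here $\hat h=h$ and $\zeta=0$. Proposition 3.4, Lemmas A.1 and 3.2, and Jensen's inequality give

$$\mathbb E[f(\bar w)-f_*]\le\frac{(1+6\sqrt\theta)D}{\sqrt T}+470\,\varepsilon D\le\frac D{\sqrt T}+476\,\varepsilon D,$$

where we used $\sqrt{\theta/T}\le\varepsilon$. Multiplying by $H=G$ gives (8).

For the second claim, take $K=N=\lceil\Lambda^{1/2}S^{9/10}\rceil$ and $q=\lfloor S/N\rfloor-5$. Then $N=o(S)$, the inputs are admissible for large $S$, and $T+5N\le S$. Also $T=(1-o(1))S$ and $\varepsilon\sqrt S\le(\Lambda^5/S)^{1/16}\to0$.

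For the corollary, use this claim with $S=\lfloor\beta n\rfloor$, and Theorem 2.1 with $m=\lceil\beta n\rceil$. ∎

### B.5 Proof of Theorem 3.7

We work in the original units. Computing $G_0$ and comparing the candidates takes $O(n)$ calls, and each of the 16 runs takes $O(n+T)$.

Convexity gives $f(w^0)-f_*\le G_0D$, which proves the bound when $G_0T\le G$. Otherwise $G_0\le G<G_0T$, so one of the runs has $G\le H\le GT^{1/16}$. It suffices to bound the error of that run.

Let $Y=\mathbb E[\frac1T\sum_t(f(w^t)-f_*)]$. Proposition 3.4 gives $Y\le\mathbb E[D'\,\mathrm{Reg}]/T+470\,\varepsilon HD$. Use $D'\le2D+\Delta$, Lemma A.1, Jensen's inequality and (9):

$$\frac{\mathbb E[D'\,\mathrm{Reg}]}T\le2D\sqrt{\frac{8(AY+B)}T}+\frac{3H\,\mathbb E[\Delta]}{\sqrt T}\le\frac Y2+\frac{16AD^2}T+6D\sqrt{\frac BT}+24\,\varepsilon HD.$$

Rearranging gives $Y\le32AD^2/T+12D\sqrt{B/T}+988\,\varepsilon HD$. Finally, $\varepsilon H\le G\Lambda^{5/8}T^{-9/16}$, and $\mathbb E[f(\bar w)-f_*]\le Y$ by convexity. ∎

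### B.6 Proof of Theorem 3.8

As in [LKB+25], we first estimate a radius and then optimize in the corresponding ball. Let $k=2\lceil2\log(2/\delta)\rceil+1$ and $T_0=\lfloor T/k\rfloor$. For $C$ large enough, $T_0\ge2^{16}\Lambda^5$.

**The method.** Run $k$ independent copies of RAFT with $H=G$, constant steps, $q=1$ and $K=N=T_0$. Let $\hat R$ be the median norm of their outputs. Then run $T$ steps of SGD from the origin, with step size $\hat R/\sqrt T$ and projection onto the ball of radius $\hat R$. Return the average iterate $\hat w$. Each copy makes $6T_0$ calls, so the total is at most $7T$.

**One copy.** We have $\varepsilon\le T_0^{-1/2}$, $\zeta=4T_0^{-1/2}$ and $\mathbb E\|\hat h-h\|^2\le1/T_0$. So the event $\mathcal E=\{\|\hat h-h\|\le\zeta\}$ has probability at least $15/16$. Proposition 3.4, with $\mathbb E[D']\le3D$ and $\mathbb E\|z\|\le2D$, gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big(f(\bar w)-f_*+\zeta\|\bar w\|\big)\Big]\le\frac{(51+470+8)D}{\sqrt{T_0}}.$$

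Put $C_0=16\cdot529$. By Markov's inequality, with probability at least $7/8$,

$$f(\bar w)-f_*\le\frac{C_0D}{\sqrt{T_0}}\qquad\text{and}\qquad\|\bar w\|\le C_0D.\tag{13}$$

**The median.** By Hoeffding's inequality, more than half of the copies satisfy (13), except with probability $e^{-9k/32}\le\delta/2$. In that case, one such copy has norm at least $\hat R$, and one has norm at most $\hat R$. Hence $\hat R\le C_0D$, and a minimizer $v$ of $f$ on the ball satisfies $f(v)-f_*\le C_0D/\sqrt{T_0}$.

**The last run.** Condition on $\hat R$. Lemma A.1, rescaled to the ball, gives $\sum_t\langle g_t,w^t-v\rangle\le\hat R\sqrt T$. The martingale differences $\langle\nabla f(w^t)-g_t,w^t-v\rangle$ are bounded by $4\hat R$. By Azuma's inequality and convexity, with probability at least $1-\delta/2$,

$$f(\hat w)-f(v)\le\frac{\hat R\big(1+4\sqrt{2\log(2/\delta)}\big)}{\sqrt T}.$$

Add the bound on $f(v)-f_*$, use $T_0\ge T/(2k)$, and multiply by $G$. ∎
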